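# Mean-Field Theory Without a Free Energy: Sharp Guarantees for Directed Ising Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence maximization in Ising networks is commonly carried out under the mean-field (MF) approximation. On a directed network the underlying dynamics is irreversible, and there is no free energy to decide which solution of the MF equations, if any, describes the true stationary state. We settle this question for ferromagnetic couplings $J$ and positive external fields $\mathbf h$. On every directed network and at every inverse temperature $\beta$, the exact stationary opinion of each individual equals its value in the largest MF steady-state up to a relative error $O(\theta)$, where $\theta=\max_{ij}J_{ij}/(\beta h_ih_j)$. The implied constant does not depend on the size, degrees or topology of the network, and the order $\theta$ is optimal. It follows that the MF optimal external field is a $(1-O(\theta))$-approximation to the exact influence maximization problem. For large $\theta$, by contrast, a ratio of order $\theta^{-1/2}$ is already NP-hard to achieve. The proof rests on a new inequality that bounds the Ising magnetization from below by the prevalence of a contagion process on the same network.

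## 1 Introduction

How a limited marketing budget should be spread over a social network is a central question in network science. It was first posed for contagion models, in which activity passes from person to person [1, 2]. Lynn and Lee [3] posed it for opinions that fluctuate indefinitely. They modeled opinions as Ising spins under Glauber dynamics on a weighted, directed network, and marketing as an external field. To make the problem tractable, they replaced the stationary state by the largest solution of the mean-field (MF) equations, a choice they described as optimistic. They showed that the resulting objective is concave in non-negative fields, and they compared it with the true objective by simulation. Later work has developed further approximate methods and has analyzed exact objectives under the Boltzmann distribution of an undirected network [4–8]. Whether the MF solution solves the directed problem for which it was proposed has, to our knowledge, remained open.

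For undirected networks, MF theory has a long record of rigorous justification through the free energy [9–12]. The result closest to ours is due to Brennecke and von Soosten [13]. Using the Lee–Yang theorem, they show that the magnetizations of an undirected ferromagnet in a positive field nearly satisfy the MF equations, with a residual controlled by the largest coupling, the weighted degree and the smallest field. All of these arguments start from the Boltzmann distribution, which a general directed network does not have. There, MF equations have been derived by formal expansion [14], and the rigorous estimates we know of for general networks hold over bounded times or under a high-temperature type of assumption [15, 16]. At low temperatures the MF equations may have exponentially many stable solutions, and the stationary state is determined by rare transitions among them. Equilibrium intuition is not a safe guide, since irreversible dynamics can stabilize a phase that opposes the applied bias [17].

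We show that a single parameter $\theta$, which compares the strength of one tie with the external fields at its two ends, controls the answer. We establish the following.

1. On every ferromagnetic directed network in a positive field, the largest MF steady-state gives every individual's stationary opinion with relative error $O(\theta)$. This holds above, at and below the critical temperature, with a universal constant (Section 3).
2. The Ising magnetization is bounded below by the prevalence of a contagion process, up to a loss that is exponentially small in $1/\theta$. This inequality takes the place of the free energy in selecting the steady-state (Section 4).
3. The MF optimal field is a $(1-O(\theta))$-approximation to the exact influence maximization problem (Section 5).
4. The dependence on $\theta$ is necessary in two senses (Section 6):
   - The MF error can be of order $\theta$, and it can approach 100% for large $\theta$ even when all ties are arbitrarily weak.
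   - For large $\theta$, no efficient algorithm achieves a ratio better than $O(\theta^{-1/2})$ unless P = NP.

The main text gives proof sketches, and the appendices give complete proofs.

## 2 The Ising model on a directed network

We use the model of [3]. A *system* $(N,J,\mathbf h,\beta)$ consists of individuals $N=\{1,\dots,n\}$, couplings $J\in\mathbb R_{\ge0}^{n\times n}$, an external field $\mathbf h\in\mathbb R^n$ and an interaction strength $\beta>0$. The entry $J_{ij}$ is the weight with which $i$ listens to $j$, and no symmetry is assumed. At each step of the Glauber dynamics, a uniformly random individual $i$ replaces her opinion $\sigma_i\in\{\pm1\}$ by a new one with mean

$$\tanh(\beta Y_i),\qquad Y_i=h_i+\sum_jJ_{ij}\sigma_j. \tag{1}$$

We call $Y_i$ the *local field*. The chain is irreducible and aperiodic. We write $\langle\cdot\rangle$ for averages in its stationary distribution, and $M(\mathbf h)=\sum_i\langle\sigma_i\rangle$ for the magnetization.

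**Definition 1.** (*Ising influence maximization (IIM)* [3]) The input is a system $(N,J,\mathbf b,\beta)$ and a budget $H>0$. The task is to maximize $M(\mathbf b+\mathbf h)$ over $\mathcal F_H=\{\mathbf h\ge0:\sum_ih_i=H\}$. A field in $\mathcal F_H$ is a *$\kappa$-approximation* if it attains at least $\kappa$ times the maximum.

**Notation.** Inequalities between vectors hold entry by entry. The letters $c$ and $C$ denote positive universal constants that may change between occurrences. For a random variable $X$, we write $\|X\|_3=(\mathbb E|X|^3)^{1/3}$. We exclude the trivial case $J=0$.

### 2.1 The mean-field approximation

A *steady-state* is a solution of

$$m_i=\tanh\Big[\beta\Big(h_i+\sum_jJ_{ij}m_j\Big)\Big],\qquad i\in N. \tag{2}$$

For $\mathbf h\ge0$, one steady-state $\mathbf m(\mathbf h)$ dominates all the others. It is concave in $\mathbf h$, and it is positive when $\mathbf h>0$ (see [3] and Lemma 8). We set $M^{MF}(\mathbf h)=\sum_im_i(\mathbf h)$. The problem *MF-IIM* is obtained from Definition 1 by replacing $M$ with $M^{MF}$.

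**Definition 2.** (*Coupling ratio*) For a system with $\mathbf h>0$, the coupling ratio is

$$\theta=\theta(\mathbf h)=\max_{i,j}\frac{J_{ij}}{\beta h_ih_j}.$$

The coupling ratio restricts single ties but not their sum. A system with small $\theta$ may have arbitrarily large degrees, may lie far beyond the critical interaction strength, and may have many stable steady-states.

## 3 The accuracy of the MF approximation

Our main result identifies the stationary state at the level of single individuals.

**Theorem 3.** *There is a universal constant $C$ such that every system $(N,J,\mathbf h,\beta)$ with $\mathbf h>0$ satisfies*

$$\big|\langle\sigma_i\rangle-m_i(\mathbf h)\big|\le C\,\theta\,m_i(\mathbf h)\qquad\text{for all }i\in N. \tag{3}$$

*Moreover, a stationary configuration can be coupled to independent spins $\tilde\sigma_i$ with means $m_i(\mathbf h)$ so that $P(\sigma_i\ne\tilde\sigma_i)\le C\sqrt\theta$ for all $i$.*

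*Proof sketch.* Let $y_i=h_i+\sum_jJ_{ij}m_j$. As long as local fields are positive, the concavity of $\tanh$ prevents the relative deviations $Y_i/y_i-1$ from growing as they pass through the network. A maximum principle then bounds them by $O(\sqrt\theta)$. The main difficulty is to exclude local fields that are negative or much smaller than $y_i$, and Theorem 4 below does this. A second maximum principle, applied to the means, improves $\sqrt\theta$ to $\theta$.

*Remark.* Suppose that each individual listens to $d$ others with weight $1/d$, in a uniform field $h>0$. Then every $\langle\sigma_i\rangle$ is within $C/(\beta h^2d)$ of the positive root of $m=\tanh[\beta(m+h)]$, however the edges are arranged. This includes long-range lattice models with one-sided or otherwise asymmetric neighborhoods, in any dimension and uniformly in the volume. It is therefore an irreversible counterpart of the Lebowitz–Penrose limit [9].

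Theorem 3 shows that the optimistic choice of steady-state in [3] is the correct one in a positive field. By spin-flip symmetry, the smallest steady-state is the correct one in a negative field.

## 4 A contagion process inside the Ising model

Given a field $\mathbf a>0$, consider the following *contagion process* on $\{0,1\}^N$. At each step a uniformly random individual $i$ becomes active ($\xi_i=1$) with probability

$$\tanh(\beta Z_i),\qquad Z_i=a_i+\sum_jJ_{ij}\xi_j, \tag{4}$$

and becomes inactive otherwise. Let $p_i(\mathbf a)$ be the stationary probability that $i$ is active.

This process has the same MF equations as the Ising model. Its local fields are always positive, however, so it has no competing negative phase. The next theorem transfers this advantage to the Ising model at the price of a fraction $\gamma$ of the field.

**Theorem 4.** *Let $\mathbf h>0$ and $0<\gamma<1$. Put $\mathbf a=(1-\gamma)\mathbf h$ and $\alpha=e^{-\gamma^2/(2\theta)}$, where $\theta=\theta(\mathbf h)$. Then, for every $i$,*

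$$\langle\sigma_i\rangle\ge(1-2\alpha)\,p_i(\mathbf a). \tag{5}$$

*Furthermore, for every $z>0$, the stationary local fields of the two processes satisfy*

$$P(Y_i<z/2)\le P(Z_i<z)+5\alpha. \tag{6}$$

*Proof sketch.* We build opinions on top of the contagion. An individual who becomes active takes a majority vote among randomly sampled active neighbors and the field. One who becomes inactive tosses a slightly biased coin. A correction step accounts for the inactive neighbors, and the resulting opinions are dominated by the Glauber dynamics.

Now freeze all randomness except the coins. Two coin sequences can both make a given active individual negative only if they share many negative tosses. The sequences that make her negative therefore form a highly intersecting family, and such a family has exponentially small probability. No union bound over individuals or times is needed, so the estimate is independent of the network.

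*Remark.* Representing a bistable nonlinearity by majority votes is an idea that Etheridge, Freeman and Penington [18] used for the Allen–Cahn equation. Our bound on intersecting families (Lemma 10) is a weighted form of Frankl's random-walk bound [19], which we prove by tensorization in the manner of Maurey [20].

## 5 The MF optimal field solves the exact problem

For $\mathbf b\ge0$, MF-IIM is a concave program, which Lynn and Lee solve by projected gradient ascent. Since (3) is a relative bound that holds for all feasible fields, it gives an approximation guarantee for the exact problem.

**Theorem 5.** *Let $\mathbf b\ge0$, and let $\mathbf h^*$ solve MF-IIM.*

1. *If $\mathbf b>0$, then $\mathbf h^*$ is a $(1-C\theta(\mathbf b))$-approximation to IIM, for every budget.*
2. *In general, let $\mathbf u=(H/n)\mathbf 1$ and $\gamma=\theta(\mathbf u)^{1/3}$. If $\gamma\le1$, then $(1-\gamma)\mathbf h^*+\gamma\mathbf u$ is a $(1-C\gamma)$-approximation to IIM.*

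*Proof sketch.* Adding field can only reduce the coupling ratio, so the first claim follows from Theorem 3. For the second, spreading a fraction $\gamma$ of the budget uniformly makes the coupling ratio at most $\gamma$. By concavity, this costs at most a fraction $\gamma$ of the MF objective.

For example, suppose that all couplings are at most $1/d$ and there is no initial field. Then the guarantee tends to 1 as soon as the budget per individual is large compared with $(\beta d)^{-1/2}$.

## 6 The limits of the MF approximation

We first show that the error in Theorem 3 has the right order, and that weak ties alone do not make MF theory accurate.

**Theorem 6.** *There is a universal $c>0$ with the following property. For every $\theta>0$, there are systems with $\beta=1$, a uniform positive field, coupling ratio $\theta$ and arbitrarily small couplings for which*

$$M\le\frac{M^{MF}}{\sqrt{1+c\theta}}.$$

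*Proof sketch.* A directed network can amplify the average opinion of $d$ independent individuals without feeding anything back to them. This amplifies their bias $h$ and their fluctuation $d^{-1/2}$ alike, whereas the MF equations see only the bias.

One might hope that a better approximation would handle large $\theta$. The next result rules this out for the optimization problem.

**Theorem 7.** *For every fixed $\theta_1>160^2$, it is NP-hard to find a $(160/\sqrt{\theta_1})$-approximation to IIM. This holds even for acyclic networks with $\beta=1$ and a uniform initial field $\mathbf b>0$ satisfying $\theta(\mathbf b)\le\theta_1$.*

*Proof sketch.* Consider an individual who listens strongly to one nearly unbiased neighbor. On average, she ignores her other inputs until they outweigh that neighbor. A large group of such individuals therefore acts as a threshold gate, and a circuit of these gates can test whether the budget has been spent on a set cover.

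*Remark.* Deriving hardness from sharp thresholds follows Kempe, Kleinberg and Tardos [2], and building reliable gates from groups of noisy ones goes back to von Neumann [21]. Here the thresholds arise from thermal noise alone. All couplings and fields are non-negative, and the MF objective of every hard instance is concave.

## 7 Conclusions

For ferromagnetic directed networks in a positive field, the coupling ratio governs both the validity of MF theory and the tractability of influence maximization. When it is small, the stationary state is described by the largest MF steady-state, and the MF optimal field is nearly optimal. When it is large, MF theory can fail completely, and the exact problem is hard to approximate. Contagion and Ising models have been treated as alternative accounts of social influence, and Theorem 4 shows that the first gives quantitative control of the second.

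We have not optimized the constants, and we do not claim that the approximation ratios in Theorem 5 are best possible. Our results also leave open which steady-state is selected when the field has both signs.

## References

[1] P. Domingos and M. Richardson. Mining the network value of customers. *KDD*, 2001.

[2] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.

[3] C. W. Lynn and D. D. Lee. Maximizing influence in an Ising network: A mean-field optimal solution. *NIPS*, 2016. arXiv:1608.06850.

[4] C. W. Lynn and D. D. Lee. Optimally influencing complex Ising systems. arXiv:1609.09180, 2016.

[5] C. W. Lynn and D. D. Lee. Maximizing activity in Ising networks via the TAP approximation. *AAAI*, 2018.

[6] M. Garrod and N. S. Jones. Influencing dynamics on social networks without knowledge of network microstructure. arXiv:2011.05774, 2020.

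[7] G. Bresler, F. Koehler, A. Moitra, and E. Mossel. Learning restricted Boltzmann machines via influence maximization. arXiv:1805.10262, 2018.

[8] Z. Chen and E. Mossel. Influence maximization in Ising models. arXiv:2309.05206, 2023.

[9] J. L. Lebowitz and O. Penrose. Rigorous treatment of the van der Waals–Maxwell theory of the liquid-vapor transition. *J. Math. Phys.*, 7, 1966.

[10] A. Basak and S. Mukherjee. Universality of the mean-field for the Potts model. *Probab. Theory Related Fields*, 168, 2017.

[11] V. Jain, F. Koehler, and E. Mossel. The mean-field approximation: Information inequalities, algorithms, and complexity. *COLT*, 2018.

[12] N. Deb and S. Mukherjee. Fluctuations in mean-field Ising models. arXiv:2005.00710, 2020.

[13] C. Brennecke and P. von Soosten. On the mean-field equations for ferromagnetic spin systems. arXiv:2103.06207, 2021.

[14] H. J. Kappen and J. J. Spanjers. Mean field theory for asymmetric neural networks. *Phys. Rev. E*, 61, 2000.

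[15] A. Sridhar and S. Kar. Mean-field approximations for stochastic population processes with heterogeneous interactions. *SIAM J. Control Optim.*, 2023.

[16] D. Lacker, L. C. Yeung, and F. Zhou. Quantitative propagation of chaos for non-exchangeable diffusions via first-passage percolation. Preprint, 2024.

[17] C. H. Bennett and G. Grinstein. Role of irreversibility in stabilizing complex and nonergodic behavior in locally interacting discrete systems. *Phys. Rev. Lett.*, 55, 1985.

[18] A. Etheridge, N. Freeman, and S. Penington. Branching Brownian motion, mean curvature flow and the motion of hybrid zones. *Electron. J. Probab.*, 22, 2017.

[19] P. Frankl. The shifting technique in extremal set theory. *Surveys in Combinatorics*, 1987.

[20] B. Maurey. Some deviation inequalities. *Geom. Funct. Anal.*, 1, 1991.

[21] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*, 1956.

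[22] M. Bellare, S. Goldwasser, C. Lund, and A. Russell. Efficient probabilistically checkable proofs and applications to approximation. *STOC*, 1993.

[23] I. Dinur and D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014.

## Appendix A: Preliminaries

Replacing $(J,\mathbf h,\beta)$ by $(\beta J,\beta\mathbf h,1)$ preserves both dynamics, the steady-states and $\theta$. We therefore take $\beta=1$ from now on, so that

$$J_{ij}\le\theta h_ih_j. \tag{7}$$

We realize a Glauber update by drawing a uniform variable on $[0,1]$ and setting $\sigma_i=+1$ exactly when it is at most $(1+\tanh Y_i)/2$.

### A.1 Monotonicity and concavity

The following facts are standard. For strongly connected networks, part 2 is essentially in [3].

**Lemma 8.**

1. *The mean $\langle\sigma_i\rangle=\langle\tanh Y_i\rangle$ is non-decreasing in $\mathbf h$, and it is non-negative for $\mathbf h\ge0$.*
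2. *For $\mathbf h\ge0$ there is a largest steady-state $\mathbf m(\mathbf h)$, and $m_i(\mathbf h)\ge\tanh h_i$. It is non-decreasing and concave on $\{\mathbf h\ge0\}$, and $\mathbf m(\lambda\mathbf h)\le\lambda\mathbf m(\mathbf h)$ for $\lambda\ge1$.*

*Proof.* The identity in part 1 expresses stationarity. Two chains with ordered fields and ordered initial states remain ordered when they use the same random choices. At $\mathbf h=0$ the mean vanishes by symmetry.

For part 2, the map $\mathbf f(\mathbf x)=\tanh(\mathbf h+J\mathbf x)$ is monotone, and $\mathbf f(\mathbf 1)\le\mathbf 1$. Its iterates from $\mathbf 1$ thus decrease to a steady-state that dominates all others. Since $\tanh$ is increasing and concave on $[0,\infty)$, induction shows that each iterate is at least $\tanh\mathbf h$ and is non-decreasing and concave in $\mathbf h$. These properties pass to the limit. The last inequality follows from concavity and $\mathbf m(\mathbf 0)\ge0$. ∎

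### A.2 The response function as a majority vote

Let $\mathrm{Maj}_k(x)$ be the expected majority of $2k+1$ independent signs with mean $x$.

**Lemma 9.** *For every $y>0$ there is a probability distribution $(w_k(y))_{k\ge0}$ such that*

$$\tanh(yx)=\tanh(y)\sum_kw_k(y)\,\mathrm{Maj}_k(x),\qquad -1\le x\le1.$$

*Proof.* A vote is decisive exactly when the other $2k$ are tied, so

$$\mathrm{Maj}_k'(x)=(2k+1)\binom{2k}{k}4^{-k}(1-x^2)^k.$$

Also $\mathrm{Maj}_k(0)=0$ and $\mathrm{Maj}_k(1)=1$. The product formula $\cosh(yx)=\prod_{\ell\ge1}(1+\lambda_\ell x^2)$, with $\lambda_\ell=4y^2/((2\ell-1)\pi)^2$, gives

$$\operatorname{sech}^2(yx)=\operatorname{sech}^2(y)\prod_{\ell\ge1}\Big(1-\frac{\lambda_\ell}{1+\lambda_\ell}(1-x^2)\Big)^{-2}.$$

For $|x|\le1$, the right side expands as a convergent power series in $1-x^2$ with non-negative coefficients. Integrating from $0$ to $x$ expresses $\tanh(yx)$ as a non-negative combination of the functions $\mathrm{Maj}_k(x)$. Setting $x=1$ shows that the coefficients sum to $\tanh y$. ∎

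### A.3 Intersecting families of coin sequences

Let $s_1,\dots,s_T$ be independent signs with $\mathbb Es_t=\tanh\eta_t$, where $\eta_t>0$. For $s,s'\in\{\pm1\}^T$, define

$$W(s,s')=\sum_{t:\ s_t=s'_t=-1}\eta_t .$$

**Lemma 10.** *If $B\subseteq\{\pm1\}^T$ satisfies $W(s,s')\ge K$ for all $s,s'\in B$, then $P(B)\le e^{-2K}$.*

*Proof.* We show that if $f,g\ge0$ and $f(s)g(s')\le e^{4W(s,s')}$ for all $s,s'$, then $\mathbb Ef\,\mathbb Eg\le1$. The lemma follows by taking $f=g=e^{2K}\mathbf 1_B$.

Let $T=1$, $p=P(s_1=1)$ and $q=1-p$, so that $e^{4\eta_1}=p^2/q^2$. Put $z=f(-1)g(-1)\le p^2/q^2$. The other three products $f(\pm1)g(\pm1)$ are at most 1, so the claim is clear if $z\le1$. If $z>1$, then

$$z\,f(1)g(1)=f(1)g(-1)\cdot f(-1)g(1)\le1,$$

and hence

$$\mathbb Ef\,\mathbb Eg\le p^2/z+2pq+q^2z .$$

The right side is convex in $z$ and equals 1 at both $z=1$ and $z=p^2/q^2$. It is therefore at most 1.

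For $T>1$, fix the last coordinates $s_T,s'_T$ and apply the inductive hypothesis to the remaining ones, after dividing $f$ by $e^{4\eta_T}$ if $s_T=s'_T=-1$. This shows that the averages of $f$ and $g$ over the first $T-1$ coordinates satisfy the hypothesis for a single coordinate. The case $T=1$ then finishes the proof. ∎

### A.4 Estimates for the rescaled response function

For $y>0$, define

$$\phi(u)=\frac{\tanh(yu)}{\tanh y},\qquad\Delta=1-\phi'(1)=1-\frac{2y}{\sinh 2y}\in(0,1).$$

The quantity $\Delta$ measures how strongly $\phi$ contracts near $u=1$, and it can be arbitrarily small. What matters below is that each error term carries the same factor $\Delta$.

**Lemma 11.** *For $u\ge0$, we have $|\phi(u)-1|\le|u-1|$. Moreover, there are universal constants $c\in(0,1]$ and $C$ such that, for all $y>0$ and $u\in\mathbb R$,*

$$|\phi(u)-1|\le(1-c\Delta)|u-1|+2\Delta\,\mathbf 1\{u<1/16\}, \tag{8}$$

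$$|\phi(u)-1-(1-\Delta)(u-1)|\le C\Delta\big(|u-1|^2+|u-1|^3\big). \tag{9}$$

*Proof.* The function $\phi$ is odd and increasing, is concave on $[0,\infty)$, and fixes 0 and 1. This gives the first claim, as well as the tangent bound

$$\phi(u)\le\Delta+(1-\Delta)u\qquad(u\ge0).$$

Let $u_0=1/16$. The ratio $(\phi(u_0)-u_0)/\Delta$ is a positive continuous function of $y$. It tends to $u_0(1-u_0^2)/2$ as $y\to0$ and to $1-u_0$ as $y\to\infty$. Let $c\in(0,1]$ be its infimum. We verify (8) in four ranges.

- For $u\ge1$, it follows from the tangent bound.
- For $u_0\le u\le1$, concavity of $\phi(u)-u$ gives $\phi(u)-u\ge c\Delta(1-u)$. Hence $1-\phi(u)\le(1-c\Delta)(1-u)$.
- For $0\le u<u_0$, we have $1-\phi(u)\le1-u\le(1-c\Delta)(1-u)+\Delta$.
- For $u<0$, the tangent bound gives $1-\phi(u)=1+\phi(|u|)\le(1-\Delta)(1+|u|)+2\Delta$.

For (9), note that $\Delta$ is at least a universal multiple of $\min(y^2,1)$, and that

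$$\phi''(u)=-2y^2\,\phi(u)\operatorname{sech}^2(yu).$$

If $y\le1$, then $|\phi''(u)|\le Cy^2|u|\le C\Delta|u|$, and Taylor's theorem gives (9). If $y>1$, then $\Delta$ is bounded below. On $[1/2,\infty)$ we have $|\phi''|\le Cy^2\operatorname{sech}^2(y/2)\le C$, so Taylor's theorem applies there too. For $u<1/2$, the left side of (9) is at most $C(1+|u-1|)\le C|u-1|^2$. ∎

### A.5 A maximum principle for the local fields

The next lemma applies to both of our processes. Let $\mathbf h>0$, and let $\mathbf x$ be a stationary configuration of either the Glauber dynamics or the contagion process with field $\mathbf h$. Write $\mathbf m=\mathbf m(\mathbf h)$, and define

$$Y_i=h_i+\sum_jJ_{ij}x_j,\qquad y_i=h_i+\sum_jJ_{ij}m_j,\qquad\varepsilon_i=\sqrt\theta\,h_i,$$

$$V_i=\frac{|Y_i-y_i|+\varepsilon_i}{y_i},\qquad D_i=\max_\pm\Big|\frac{\tanh(Y_i\pm\varepsilon_i)}{m_i}-1\Big|,\qquad r=\max_i\|V_i\|_3 .$$

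**Lemma 12.** *If $\|D_j\|_3\le r$ for all $j$, then $r\le4\sqrt\theta$.*

*Proof.* Let $X\in[-1,1]$ be a random variable with mean $\tanh Y$, where $Y$ is a constant, and let $0\le\lambda\le\varepsilon$. Convexity of the exponential and the identity $(\log\cosh)'=\tanh$ give

$$\mathbb Ee^{\pm\lambda X}\le\frac{\cosh(Y\pm\lambda)}{\cosh Y}\le e^{\pm\lambda\tanh(Y\pm\varepsilon)}. \tag{10}$$

Run the stationary chain over all times up to 0, ending in $\mathbf x$. Let $\hat Y_j$ be the local field that $j$ used at her last update. The event that this update occurred at step $t$ depends only on which individuals are selected from step $t$ onward. It is therefore independent of the configuration before step $t$, and so $\hat Y_j$ has the same law as $Y_j$.

Fix $i$ and put $\lambda_j=J_{ij}/\varepsilon_i$. By (7), $\lambda_j\le\varepsilon_j$. Define

$$\Sigma^\pm=\pm\sum_j\lambda_j\big[x_j-\tanh(\hat Y_j\pm\varepsilon_j)\big].$$

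Condition on the whole sequence of selected individuals, which fixes the $n$ distinct times of the last updates. Given also everything before the last update of $j$, the variable $x_j$ has mean $\tanh\hat Y_j$. Applying (10) to these updates from the latest to the earliest gives $\mathbb Ee^{\Sigma^\pm}\le1$.

Thus $R=\max(0,\Sigma^+,\Sigma^-)$ satisfies $P(R>u)\le2e^{-u}$, and $\|R\|_3\le12^{1/3}<3$. By the definition of $R$,

$$\sum_jJ_{ij}\tanh(\hat Y_j-\varepsilon_j)-\varepsilon_iR\ \le\ Y_i-h_i\ \le\ \sum_jJ_{ij}\tanh(\hat Y_j+\varepsilon_j)+\varepsilon_iR .$$

Subtracting $y_i-h_i=\sum_jJ_{ij}m_j$ and using Minkowski's inequality, we find

$$y_i\|V_i\|_3\le\sum_jJ_{ij}m_j\|D_j\|_3+4\varepsilon_i\le(y_i-h_i)\,r+4\sqrt\theta\,h_i .$$

At an index $i$ with $\|V_i\|_3=r$, this gives $r\le4\sqrt\theta$. ∎

## Appendix B: Proofs

We begin with Theorem 4, on which Theorem 3 depends.

### B.1 Theorem 4

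Put $\delta_i=\gamma h_i/2$ and $K=\gamma^2/(4\theta)$. Then

$$h_i=a_i+2\delta_i,\qquad J_{ij}\le\delta_i\delta_j/K,\qquad\alpha=e^{-2K}. \tag{11}$$

#### B.1.1 Opinions carried by the contagion

For real $S$ and $G$, define

$$\rho(S,G)=1-\frac{1-|\tanh G|}{1+\tanh S\tanh G}\in[0,1).$$

We have $\rho(S,0)=0$ and $\rho(-S,-G)=\rho(S,G)$. On $\{G\ge0\}$, the function $\rho$ is non-decreasing in both arguments. The addition formula for $\tanh$ gives

$$\tanh(S+G)=\rho(S,G)\operatorname{sign}G+\big(1-\rho(S,G)\big)\tanh S. \tag{12}$$

We construct a process $(\boldsymbol\xi,\boldsymbol\tau)\in\{0,1\}^N\times\{\pm1\}^N$, started from $\boldsymbol\xi=\boldsymbol\tau=\mathbf 1$. In any state, let $Z_i=a_i+\sum_jJ_{ij}\xi_j$ as in (4), and let

$$S_i=a_i+\sum_jJ_{ij}\xi_j\tau_j,\qquad G_i=\delta_i+\sum_jJ_{ij}(1-\xi_j)\tau_j .$$

These split the local field into its active and inactive parts:

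$$S_i+G_i+\delta_i=h_i+\sum_jJ_{ij}\tau_j. \tag{13}$$

At step $t$, select a uniformly random individual $i=I_t$ and toss a coin $s_t\in\{\pm1\}$ with mean $\tanh\delta_i$. Then do the following, evaluating all quantities in the state before the step.

1. With probability $\tanh Z_i$, individual $i$ becomes active. Otherwise she becomes inactive.
2. If she becomes active, draw $k$ from the distribution $w(Z_i)$ of Lemma 9, and draw $2k+1$ independent voters. With probability $J_{ij}\xi_j/Z_i$ a voter is individual $j$, who votes $\tau_j$. With probability $a_i/Z_i$ it is the field, which votes $+1$. The *proposal* $v$ is the majority of the votes. If she becomes inactive, the proposal is $v=s_t$.
3. Draw a uniform $U_t\in[0,1]$. If $U_t<\rho(S_i,G_i)$, the proposal is *overridden* and $\tau_i=\operatorname{sign}G_i$. Otherwise $\tau_i=v$.

The component $\boldsymbol\xi$ is exactly the contagion process with field $\mathbf a$.

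#### B.1.2 Comparison with the Glauber dynamics

Condition on the past, on $I_t=i$ and on $s_t$. Each vote has mean $S_i/Z_i$. By Lemma 9, the proposal therefore has mean $\tanh S_i+(1-\tanh Z_i)s_t$. By (12), the new $\tau_i$ has mean $x+\kappa s_t$, where

$$x=\tanh(S_i+G_i),\qquad\kappa=\big(1-\rho(S_i,G_i)\big)(1-\tanh Z_i)\ge0 .$$

Both $x+\kappa$ and $x-\kappa$ are means of signs, so $\kappa\le1-|x|$. Averaging over $s_t$, the mean of the new $\tau_i$ is at most

$$x+(1-|x|)\tanh\delta_i\le x+\frac{(1-x^2)\tanh\delta_i}{1+x\tanh\delta_i}=\tanh(S_i+G_i+\delta_i).$$

By (13), this is at most the mean of a Glauber update of $i$ in any configuration $\boldsymbol\sigma\ge\boldsymbol\tau$. We may therefore couple our process, step by step, with a Glauber chain started from $\mathbf 1$ so that

$$\boldsymbol\sigma(t)\ge\boldsymbol\tau(t)\quad\text{for all }t. \tag{14}$$

#### B.1.3 Comparison of two coin sequences

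Fix a time $T$. Let $\omega$ consist of the selected individuals, the trajectory of $\boldsymbol\xi$, the lists of voters and the variables $U_t$, up to time $T$. None of these depends on the coins or on $\boldsymbol\tau$. Hence, given $\omega$, the coins are independent with means $\tanh\delta_{I_t}$, and $\boldsymbol\tau$ is a deterministic function of them.

Fix $\omega$, and define $W$ as in Section A.3 with $\eta_t=\delta_{I_t}$. Let $s,s'$ be two coin sequences with $W(s,s')\le K$, and use primes for quantities computed from $s'$. Call step $t$ *bad* if $s_t=s'_t=-1$. Call an individual *exceptional* if she is currently inactive and her last update was a bad step. We claim that, at all times up to $T$,

$$\tau_j+\tau'_j\ge0\quad\text{for every }j\text{ that is not exceptional.} \tag{15}$$

This holds initially. Suppose that it holds at some time. Active individuals are never exceptional, and distinct exceptional individuals were last updated at distinct bad steps. So, by (11), every $i$ satisfies

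$$S_i+S_i'\ge0,\qquad G_i+G_i'\ge2\delta_i-2\sum_{j\text{ exceptional}}J_{ij}\ge2\delta_i\Big(1-\frac{W(s,s')}K\Big)\ge0. \tag{16}$$

Now let $i$ be updated at step $t$, and suppose that she is not exceptional afterwards.

We first check that $v+v'\ge0$. If $i$ becomes inactive, this holds because the step is not bad. If she becomes active, both runs consult the same voters, each of which is the field or an active individual. The two votes of each voter thus have a non-negative sum. Since majority is odd and monotone, $v+v'\ge0$.

If neither run is overridden to $-1$, the new opinions are at least the proposals, so their sum is non-negative. Otherwise, suppose without loss of generality that the unprimed run is overridden to $-1$. Then $G_i<0$, and (16) gives $G_i'\ge-G_i>0$ and $S_i'\ge-S_i$. Therefore

$$U_t<\rho(S_i,G_i)=\rho(-S_i,-G_i)\le\rho(S_i',G_i').$$

The primed run is thus overridden to $+1$, and the new opinions sum to zero. This proves (15) and (16) at all times up to $T$.

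#### B.1.4 Completing the proof

Evaluate all quantities at time $T$, and continue to condition on $\omega$.

If $j$ is active, (15) shows that any two coin sequences giving $\tau_j=-1$ have $W>K$. By (16), the same is true of any two sequences giving $G_i<0$. Lemma 10 yields

$$P(\tau_j=-1\mid\omega)\le\alpha\ \text{ if }\xi_j=1,\qquad P(G_i<0\mid\omega)\le\alpha. \tag{17}$$

Each coin is negative with probability at most $1/2$, so two copies of the coin sequence can be coupled to have no bad step. Under this coupling nobody is exceptional, and (15) gives $\mathbb E[\tau_j\mid\omega]\ge0$ for every $j$. Together with (17), this shows that

$$\mathbb E[\tau_j\mid\omega]\ge(1-2\alpha)\xi_j .$$

Averaging over $\omega$, using (14) and letting $T\to\infty$ proves (5).

Next, the variable $Z_i-S_i=2\sum_jJ_{ij}\xi_j\mathbf 1\{\tau_j=-1\}$ is non-negative, and by (17) its conditional mean is at most $2\alpha Z_i$. Markov's inequality gives $P(S_i<Z_i/2\mid\omega)\le4\alpha$. By (13) and (14), $Y_i\ge S_i+G_i$. Hence $Y_i\ge Z_i/2$ outside an event of probability at most $5\alpha$. This gives (6) at time $T$, and letting $T\to\infty$ gives it in stationarity. ∎

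### B.2 Theorem 3

Assume first that $\theta\le1/256$. We use the notation of Section A.5 for the Glauber dynamics with field $\mathbf h$. Let $\phi_j$ and $\Delta_j$ be the quantities of Section A.4 with $y=y_j$.

#### B.2.1 Local fields are rarely small

Consider the contagion process with field $\mathbf a=\mathbf h/2$, whose coupling ratio is $4\theta\le1$. Its local fields satisfy $Z_j\ge a_j\ge\sqrt{4\theta}\,a_j$. By the first claim of Lemma 11, the variables of Section A.5 for this process therefore obey $D_j\le V_j$. Lemma 12 applies and gives

$$\|Z_i/z_i-1\|_3\le8\sqrt\theta,\qquad\text{where }z_i=a_i+\sum_jJ_{ij}m_j(\mathbf a).$$

By Lemma 8, $z_i\ge y_i/2$. Markov's inequality then gives $P(Z_i<y_i/4)\le(16\sqrt\theta)^3$. Applying (6) with $\gamma=1/2$, we obtain

$$P(Y_i<y_i/8)\le(16\sqrt\theta)^3+5e^{-1/(8\theta)}\le C\theta^{3/2}. \tag{18}$$

#### B.2.2 Local fields are concentrated

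We return to the Glauber dynamics. Since $\varepsilon_j\le y_j/16$, both numbers $(Y_j\pm\varepsilon_j)/y_j$ are at least $1/16$ when $Y_j\ge y_j/8$. They are always within $V_j$ of 1. By (8),

$$D_j\le(1-c\Delta_j)V_j+2\Delta_j\mathbf 1\{Y_j<y_j/8\}.$$

Taking norms and using (18), we find a universal $C_1$ such that

$$\|D_j\|_3\le r-\Delta_j\big(cr-C_1\sqrt\theta\big). \tag{19}$$

Either $r\le C_1\sqrt\theta/c$, or (19) gives $\|D_j\|_3\le r$ for all $j$, in which case $r\le4\sqrt\theta$ by Lemma 12. In both cases, using (19) once more,

$$r\le C\sqrt\theta,\qquad\max_j\|D_j\|_3\le C\sqrt\theta. \tag{20}$$

#### B.2.3 The means

Let $e_j=\langle\sigma_j\rangle/m_j-1$, let $e^*=\max_j|e_j|$, and let $u_j=Y_j/y_j$. Then

$$e_j=\langle\phi_j(u_j)\rangle-1,\qquad|\langle u_j\rangle-1|=\frac1{y_j}\Big|\sum_kJ_{jk}m_ke_k\Big|\le e^* .$$

Since $|u_j-1|\le V_j$, averaging (9) and using (20) gives

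$$|e_j|\le(1-\Delta_j)e^*+C\Delta_j(r^2+r^3)\le(1-\Delta_j)e^*+C\Delta_j\theta .$$

Choose $j$ with $|e_j|=e^*$. The factor $\Delta_j>0$ cancels, leaving $e^*\le C\theta$. This is (3).

#### B.2.4 Approximate independence

In the stationary chain, let $\hat U_j$ be the uniform variable used at the last update of $j$. Set $\tilde\sigma_j=+1$ if $\hat U_j\le(1+m_j)/2$, and $\tilde\sigma_j=-1$ otherwise. The $\hat U_j$ are independent and uniform, so the $\tilde\sigma_j$ are independent with means $m_j$. Since $\hat U_j$ is independent of $\hat Y_j$,

$$P(\sigma_j\ne\tilde\sigma_j)=\tfrac12\big\langle|\tanh Y_j-m_j|\big\rangle\le\tfrac12m_j\|D_j\|_3\le C\sqrt\theta .$$

#### B.2.5 Large coupling ratios

If $\theta>1/256$, the coupling statement is trivial for $C\ge16$. Put $\lambda=16\sqrt\theta>1$, so that $\theta(\lambda\mathbf h)=1/256$. Lemma 8 and the case already proved give

$$0\le\langle\sigma_i\rangle_{\mathbf h}\le\langle\sigma_i\rangle_{\lambda\mathbf h}\le Cm_i(\lambda\mathbf h)\le C\lambda\,m_i(\mathbf h).$$

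Since $1<\lambda<256\theta$, this implies (3) with a larger universal constant. ∎

### B.3 Theorem 5

Let $C$ be the constant of Theorem 3, and let $M^*=M^{MF}(\mathbf b+\mathbf h^*)$. Because $M\ge0$ in non-negative fields, we may assume that $C\theta(\mathbf b)<1$ in part 1 and that $C\gamma<1$ in part 2.

For part 1, write $\theta=\theta(\mathbf b)$. Every $\mathbf h\in\mathcal F_H$ has $\theta(\mathbf b+\mathbf h)\le\theta$. Summing (3) over $i$ gives

$$M(\mathbf b+\mathbf h^*)\ge(1-C\theta)M^*,\qquad M(\mathbf b+\mathbf h)\le(1+C\theta)M^* .$$

The approximation ratio is therefore at least $1-2C\theta$.

For part 2, any field that is at least $\gamma\mathbf u$ has coupling ratio at most $\theta(\mathbf u)/\gamma^2=\gamma$. Theorem 3 and the concavity of $M^{MF}$ give

$$M\big(\mathbf b+(1-\gamma)\mathbf h^*+\gamma\mathbf u\big)\ge(1-C\gamma)(1-\gamma)M^* .$$

On the other hand, for any $\mathbf h\in\mathcal F_H$, the field $\mathbf h'=(\mathbf h+\gamma\mathbf u)/(1+\gamma)$ is feasible, and $\mathbf b+\mathbf h+\gamma\mathbf u\le(1+\gamma)(\mathbf b+\mathbf h')$. By Lemma 8 and Theorem 3,

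$$M(\mathbf b+\mathbf h)\le M(\mathbf b+\mathbf h+\gamma\mathbf u)\le(1+C\gamma)M^{MF}(\mathbf b+\mathbf h+\gamma\mathbf u)\le(1+C\gamma)(1+\gamma)M^* .$$

The approximation ratio is therefore at least $1-(2C+2)\gamma$. ∎

### B.4 Theorem 6

In this proof and the next, we update individuals at the rings of independent rate-one Poisson clocks. This does not change the stationary distribution.

Fix $\theta$, and take the uniform field $h=(\theta d)^{-1/2}$. The network has three layers.

- The first layer has $d$ individuals who listen to nobody.
- The second has $L\ge d/h$ individuals, each of whom listens to every member of the first layer with weight $1/d$.
- Each individual in the third layer listens to every member of the second with weight $1/(hL)$.

The largest coupling is $1/d$, so the coupling ratio is $\theta$.

Let $\bar\sigma(t)$ be the average opinion in the first layer. Given the history of that layer, the second-layer opinions at time 0 are independent with mean

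$$X=\int_0^\infty e^{-t}\tanh\big(h+\bar\sigma(-t)\big)\,dt .$$

As $L\to\infty$, the mean opinion in the third layer therefore tends to $\mathbb E\tanh(h+X/h)$.

Now let $d\to\infty$. Since $|\tanh x-x|\le|x|^3$ and $\mathbb E|h+\bar\sigma|^3=O(d^{-3/2})$, the variable $X/h$ differs by $o(1)$ in $L^1$ from

$$1+\frac1{hd}\sum_{j=1}^d\int_0^\infty e^{-t}\sigma_j(-t)\,dt .$$

The summands are independent and bounded, with mean $\tanh h$. Their variance is

$$\operatorname{sech}^2(h)\int_0^\infty\!\!\int_0^\infty e^{-s-t-|s-t|}\,ds\,dt=\tfrac12\operatorname{sech}^2h .$$

By the central limit theorem, $X/h$ converges in law to $2+\sqrt{\theta/2}\,\zeta$, where $\zeta$ is standard normal. The MF value in the third layer is $\tanh\big(h+\tanh(h+\tanh h)/h\big)$, which tends to $\tanh2$. Averaging over the sign of $\zeta$, the limiting ratio of the exact mean to the MF value is

$$\frac{\mathbb E\tanh(2+\sqrt{\theta/2}\,\zeta)}{\tanh2}=\mathbb E\Big[\Big(1+\frac{\sinh^2(\sqrt{\theta/2}\,\zeta)}{\cosh^22}\Big)^{-1}\Big]\le\mathbb E\Big[\Big(1+\frac{\theta\zeta^2}{2\cosh^22}\Big)^{-1}\Big].$$

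The last expression is continuous in $\theta$ and is less than 1 for $\theta>0$. It has a negative derivative at 0 and is $O(\theta^{-1/2})$ at infinity. It is thus at most $(1+2c\theta)^{-1/2}$ for some universal $c>0$.

To finish, choose $d$ large, then $L$ large, and then make the third layer large enough to dominate both $M$ and $M^{MF}$. ∎

### B.5 Theorem 7

We use the following known result [22, 23]. Given a set system and an integer $k$, it is NP-hard to distinguish the case in which some $k$ sets cover the ground set from the case in which every cover has more than $32k$ sets.

Fix a rational $b$ with $\sqrt{24/\theta_1}\le b\le5/\sqrt{\theta_1}$, so that $b<1/32$. Every individual receives the initial field $b$. All couplings will be at most 24, so $\theta(\mathbf b)\le\theta_1$.

#### B.5.1 The network

Write the statement "the chosen sets form a cover" as a circuit of binary AND and OR gates of logarithmic depth, with one input for each set. After its output, append a chain of $\lceil\log_2(1/b)\rceil$ AND gates, each taking both of its inputs from the preceding gate. Let $D$ be the total depth, and let $L\ge2$ be an integer to be chosen below.

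Each input is represented by a block of $L$ individuals who listen to nobody. Each gate is represented by a block of $L^2$ individuals. A member of a gate block listens to each of the gate's two input blocks with total weight 16, spread evenly over the block. She also listens, with weight $32t$, to a private individual who listens to nobody. Here $t=3/4$ for an AND gate and $t=1/4$ for an OR gate.

The budget is $H=2kL$. If $n_0$ individuals have been used so far, we add an audience of $n_1=\lceil(n_0+H)/b\rceil$ more. Each of them listens to the final block with total weight 1, spread evenly.

#### B.5.2 Ideal block values

Given $\mathbf h\in\mathcal F_H$, assign to each block $B$ a value $x_B\in[0,1]$. For an input block, $x_B$ is the average of $\tanh(b+h_i)$ over its members. For a gate with inputs $B'$ and $B''$, set $x_B=\Psi_t\big((x_{B'}+x_{B''})/2\big)$, where

$$\Psi_t(x)=\sum_\pm\frac{1\pm\tanh b}2\tanh\big(b+32(x\pm t)\big).$$

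Let $\bar\sigma_B$ be the average opinion in $B$, and let $e_B=\langle|\bar\sigma_B-x_B|\rangle$. For an input block, independence gives $e_B\le L^{-1/2}$.

For a gate block, run an ideal copy of each member and of her private individual, with the same clocks and uniform variables. In the copy, remove $\mathbf h$ and freeze the two input averages at $x_{B'}$ and $x_{B''}$. The ideal members are then independent with mean $x_B$.

Two spins updated with the same uniform variable in local fields $Y$ and $Y'$ have expected absolute difference at most $|Y-Y'|$. Because the network is acyclic, the inputs to an individual are independent of her own clock. It follows that

$$e_B\le32\max(e_{B'},e_{B''})+\frac{24H}{L^2}+\frac1L .$$

By induction, every block has $e_B\le49k\,33^DL^{-1/2}$. We choose $L$, of polynomial size, so that this is at most $b$.

#### B.5.3 The gap

Call a value *low* if it is at most $1/8$ and *high* if it is at least $7/8$. Directly from the definition of $\Psi_t$,

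$$x\ge t+\tfrac18\ \Rightarrow\ \Psi_t(x)\ge\tanh4\ge\tfrac78,\qquad x\le t-\tfrac18\ \Rightarrow\ \Psi_t(x)\le b+\tfrac12(1-\tanh3)\le\tfrac18 .$$

Thus an AND gate is high if both inputs are high, and low if either is low. An OR gate is high if either input is high, and low if both are low.

Suppose that $k$ sets form a cover, and give field 2 to every member of their blocks. These blocks are high, and hence so is the final block. Each audience member has mean at least $\tanh(7/8)-b\ge1/2$. All other means are non-negative, so the optimum is at least $n_1/2$.

Conversely, take any $\mathbf h\in\mathcal F_H$. Call a set *chosen* if its block receives total field at least $L/16$. At most $32k$ sets are chosen, and the blocks of all other sets are low.

If the chosen sets do not form a cover, the output of the original circuit is low. We have $\Psi_{3/4}(0)\le2b$, and on $[0,1/8]$ we have $\Psi_{3/4}'\le32\operatorname{sech}^2(19)\le1/2$. The appended gates therefore bring the final value down to at most $5b$. Audience member $i$ then has mean at most $7b+h_i$, so

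$$M(\mathbf b+\mathbf h)\le7bn_1+H+n_0\le8bn_1 .$$

Finally, $160/\sqrt{\theta_1}>16b$. So, whenever a cover of size $k$ exists, any $(160/\sqrt{\theta_1})$-approximation has magnetization greater than $8bn_1$, and its chosen sets form a cover of size at most $32k$. Checking whether the chosen sets form a cover thus distinguishes the two cases of the set cover problem. ∎
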